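# Sharp Dimension Bounds and Depth Trade-offs for Injective Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many coupling layers an injective flow needs in order to embed $\mathbb R^n$ in $\mathbb R^m$. Puthawala, Lassas, Dokmanić and de Hoop proved universality for $m\ge 3n+1$ by a construction that can be carried out with two additive coupling layers. We show that their bound is optimal at this depth. If $m\le 3n$, some smooth embedding of the cube is not a uniform limit of networks with two affine coupling layers. Below the threshold, dimension can be exchanged for depth. Exact representation with smooth layers needs depth at least $m/(m-n)$, and this bound, rounded up, is attained near the zero padding. Conversely, if $m-n\ge4$, then $40\,(m/(m-n))^2$ additive layers represent every smooth embedding exactly on compact sets. The depth needed is thus governed by the expansion ratio, however large the dimension and however tangled the target.

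## 1 Introduction

Injective flows describe low-dimensional data by padding a latent variable and passing it through invertible layers (Brehmer & Cranmer, 2020; Kothari et al., 2021). These are commonly additive or affine coupling layers, separated by linear maps (Dinh et al., 2014, 2017; Kingma & Dhariwal, 2018).

Puthawala et al. (2022a) showed that such networks are universal when $m\ge3n+1$, provided that the invertible part approximates all diffeomorphisms. Their proof, however, uses very special diffeomorphisms. Its main step, the *clean trick*, is a pair of additive coupling layers.

In this work we ask how far the bound $3n+1$ can be lowered, and how many layers this costs.

### 1.1 Prior Work

Teshima et al. (2020) proved that coupling flows approximate diffeomorphisms, in $L^p$ for affine couplings. Lyu et al. (2022) obtained $C^k$ approximation with one padded zero. Neither work bounds the depth independently of the target. For spline couplings, a common depth is known for classes of targets that obey fixed quantitative bounds (arXiv:2612.24616). Puthawala et al. (2022b) extended the theory of injective flows to manifolds with several charts, again assuming $m\ge3n+1$.

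The closest results on depth are those of Koehler et al. (2021). They show that three affine layers are universal in Wasserstein distance, and that three additive layers realize $(x,0)\mapsto(\varphi(x),0)$ in $\mathbb R^{2n}$ for invertible $\varphi$. They also bound the depth needed for linear maps when the partition is fixed. Linear maps and partitions are free in our model, so that obstruction does not arise.

Extending embeddings by shears goes back to Klee (1955). Kaliman (1991) and Srinivas (1991) used shears and generic projections to prove that algebraic embeddings of a smooth affine $n$-fold are equivalent when $m\ge2n+2$. This method stops working once the projections acquire double points.

### 1.2 Our Contribution

We prove that two affine coupling layers approximate all embeddings if and only if $m\ge3n+1$. The obstruction is a sign rule that two-layer networks obey at the double points of a projection. For $m\le2n+1$ it survives arbitrary reparameterization, so the target manifold itself cannot be approximated in the embedding gap.

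We then treat every depth. Smooth networks with fewer than $m/(m-n)$ layers all satisfy one algebraic differential equation, and so miss many embeddings. In the other direction, we give an exact construction that tolerates double points and works down to codimension four. Its depth is bounded in terms of $m/(m-n)$ alone.

## 2 Architectures Considered

Throughout, $1\le n<m$ and
$$K=[0,1]^n,\qquad c=m-n,\qquad \rho=m/c.$$
The targets are the smooth embeddings $f\in\operatorname{emb}^\infty(\mathbb R^n,\mathbb R^m)$, restricted to $K$. By rescaling, our upper bounds hold on every compact subset of $\mathbb R^n$.

### 2.1 Coupling Flows

**Definition 1 (Coupling Flow).** An *affine coupling layer* is a map
$$C(u,v)=\big(u,\ \sigma(u)\odot v+\tau(u)\big),\qquad (u,v)\in\mathbb R^k\times\mathbb R^{m-k},\quad 1\le k<m,$$
where the *conditioners* $\sigma,\tau$ are continuous and $\sigma$ has positive entries. The layer is *additive* if $\sigma\equiv1$. A *flow of depth $d$* is a composition
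$$T=A_d\circ C_d\circ A_{d-1}\circ\dots\circ C_1\circ A_0$$
with invertible affine maps $A_j$. Each layer has its own $k$.

Depth adds under composition and is preserved by inversion. Identity layers are allowed.

### 2.2 Injective Flows

Let $R(x)=(x,0)$ be the zero padding. We consider three families of maps $T\circ R$ with $T$ of depth $d$:

- $\mathcal E_d$ has affine layers and continuous conditioners;
- $\mathcal E_d^\infty$ has affine layers and smooth conditioners;
- $\mathcal A_d$ has additive layers and smooth conditioners.

Thus $\mathcal A_d\subset\mathcal E_d^\infty\subset\mathcal E_d$. These families include networks that expand in several linear stages and have $d$ coupling layers in total, since a layer in a lower dimension extends by the identity.

**Definition 2 (Embedding Depth).** $D(n,m)$ is the least $d$, possibly infinite, such that every $f\in\operatorname{emb}^\infty(\mathbb R^n,\mathbb R^m)$ agrees on $K$ with an element of $\mathcal E^\infty_d$.

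## 3 Main Results

### 3.1 The Threshold for Two Layers

**Theorem 1.** *The following are equivalent.*

1. *$m\ge3n+1$.*
2. *Every $f\in\operatorname{emb}^\infty(\mathbb R^n,\mathbb R^m)$ agrees on $K$ with an element of $\mathcal A_2$.*
3. *Every such $f$ is a uniform limit on $K$ of elements of $\mathcal E_2$.*

*With $\mathcal E_1$ in place of $\mathcal E_2$, the last statement fails for all $n<m$.*

The proof is in Appendix C.2. The implication from 1 to 2 is a rearrangement of the argument of Puthawala et al. (2022a). The new part is that 3 implies 1. It assumes no bound on the conditioners or on the condition numbers of the linear maps.

### 3.2 Two Layers and the Manifold Embedding Property

Theorem 1 concerns parameterized manifolds. The *embedding gap* of Puthawala et al. (2022a) disregards the parameterization:
$$B_{K,W}(f,E)=\inf_r\ \sup_{z\in f(K)}|z-r(z)|.$$
Here $W\subset\mathbb R^n$ is compact and $r$ ranges over topological embeddings $f(K)\to E(W)$. A family has the *$m,n,n$ manifold embedding property* (MEP) if this gap can be made arbitrarily small for every target on every compact set.

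**Theorem 2.** *If $m\le2n+1$, there are $f\in\operatorname{emb}^\infty(\mathbb R^n,\mathbb R^m)$ and $\epsilon>0$ such that $B_{K,W}(f,E)\ge\epsilon$ for all $E\in\mathcal E_2$ and all compact $W$.*

The proof is in Appendix C.2. In this range two layers fail even when an arbitrary homeomorphism of the latent space is supplied for free.

### 3.3 Obstructions at Every Depth

We write $j^NE(x)$ for the list of Taylor coefficients of $E$ at $x$ up to order $N$.

**Theorem 3.** *Let $d<\rho$. There are an integer $N\geq1$ and a nonzero polynomial $Q$ such that*
$$Q(j^NE(x))=0\qquad\text{for all }E\in\mathcal E_d^\infty,\ x\in\mathbb R^n.$$
*There are smooth embeddings $f$, arbitrarily $C^\infty$-close to $R$, with the following property. For some $\kappa>0$, every $E\in\mathcal E_d^\infty$ differs from $f$ almost everywhere on $K$ and satisfies*
$$\|E-f\|_{C^N(K)}\ge\kappa,\qquad \|E-f\|_{C^{N+1}(K)}\ge\kappa\,\|E-f\|_{C^0(K)}^{-1/N}.$$

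The proof is in Appendix C.3. If networks of this depth converge uniformly to $f$, their higher derivatives must therefore blow up.

The next result shows that the count in Theorem 3 is exact for nearly linear targets. It is nearly exact for all targets if a set of small measure may be discarded.

**Proposition 1.** *Let $f\in\operatorname{emb}^\infty(\mathbb R^n,\mathbb R^m)$.*

1. *If $f$ is sufficiently close to $R$ in $C^1(K)$, it agrees on $K$ with an element of $\mathcal A_{\lceil\rho\rceil}$.*
2. *If $c\ge2$, there is a closed null set $Z\subset K$ such that, on each compact subset of $K\setminus Z$, $f$ agrees with an element of $\mathcal A_{\lceil m/(c-1)\rceil}$.*

The proof is in Appendix C.4.

### 3.4 Universality

We now remove the exceptional set.

**Theorem 4.** *Every $f\in\operatorname{emb}^\infty(\mathbb R^n,\mathbb R^m)$ agrees on $K$ with an element of $\mathcal A_d$, where*

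1. *$d=1+\lceil n/(m-2n-1)\rceil$ if $m\ge2n+2$;*
2. *$d=\lfloor40\rho^2\rfloor$ if $m\ge n+4$.*

The proof is in Appendices C.4 and C.5. Part 1 counts the steps in the classical projection argument. For part 2 we join a flat cube to $f(K)$ by an embedded cylinder. We straighten part of the cylinder, slide the cube along that part, and undo the straightening. The cylinder is restored after each round, and $O(\rho)$ rounds carry the whole cube across.

Theorems 1, 3 and 4 together give the following.

**Corollary 1.** *$D(n,m)=2$ if and only if $m\ge3n+1$, and $D(n,m)=3$ if $5n/2+1\le m\le3n$. For $m\ge n+4$,*
$$\frac m{m-n}\ \le\ D(n,m)\ \le\ 40\Big(\frac m{m-n}\Big)^2 .$$
*On any set of such pairs, $D$ is bounded if and only if $m/n$ is bounded away from $1$.*

Exact representation also gives stable approximation by finite networks.

**Corollary 2.** *Let $f$ and $d$ be as in Theorem 4. There are $E_i\in\mathcal A_d$, whose conditioners are $\tanh$ networks with one hidden layer, such that $E_i\to f$ in $C^k(K)$ for every $k$. The $E_i$ are uniformly bi-Lipschitz on $K$, and for every probability measure $\mu$ on $K$,*
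$$B_{K,K}(f,E_i)\to0,\qquad \mathrm W_2(f_\#\mu,E_{i\#}\mu)\to0 .$$

The proof is in Appendix C.5.

## 4 Conclusion

The bound $3n+1$ is the exact threshold for approximating embeddings with two affine coupling layers. Every smaller expansion ratio above one can be reached, in codimension at least four, at a depth that does not grow with the dimension. For exact smooth representation this depth must diverge as the ratio tends to one.

We leave three questions open. We do not know the order of $D(n,m)$ between $\rho$ and $\rho^2$. Theorem 4(2) does not cover codimensions one to three. Finally, our results place the two-layer threshold for the MEP between $2n+2$ and $3n+1$, which determines it only for $n=1$.

## References

- J. Brehmer and K. Cranmer. Flows for simultaneous manifold learning and density estimation. *NeurIPS*, 2020.
- D. Burago, S. Ivanov and L. Polterovich. Conjugation-invariant norms on groups of geometric origin. *Adv. Stud. Pure Math.* 52, 2008.
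- *Diffeomorphic neural maps with rational quadratic spline couplings.* arXiv:2612.24616, 2026.
- L. Dinh, D. Krueger and Y. Bengio. NICE: Non-linear independent components estimation. arXiv:1410.8516, 2014.
- L. Dinh, J. Sohl-Dickstein and S. Bengio. Density estimation using Real NVP. *ICLR*, 2017.
- D. Hilbert. Mathematical problems. *Bull. Amer. Math. Soc.* 8, 1902.
- M. W. Hirsch. *Differential Topology*. Springer, 1976.
- K. Hornik, M. Stinchcombe and H. White. Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks. *Neural Networks* 3, 1990.
- G. Hwang. Minimum width for deep, narrow MLP: A diffeomorphism approach. arXiv:2308.15873, 2023.
- S. Kaliman. Extensions of isomorphisms between affine algebraic subvarieties of $k^n$ to automorphisms of $k^n$. *Proc. Amer. Math. Soc.* 113, 1991.
- D. P. Kingma and P. Dhariwal. Glow: Generative flow with invertible 1×1 convolutions. *NeurIPS*, 2018.
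- V. L. Klee. Some topological properties of convex sets. *Trans. Amer. Math. Soc.* 78, 1955.
- F. Koehler, V. Mehta and A. Risteski. Representational aspects of depth and conditioning in normalizing flows. *ICML*, 2021.
- K. Kothari, A. Khorashadizadeh, M. de Hoop and I. Dokmanić. Trumpets: Injective flows for inference and inverse problems. *UAI*, 2021.
- J. Lyu et al. Universality of parametric coupling flows over parametric diffeomorphisms. arXiv:2202.02906, 2022.
- R. S. Palais. Extending diffeomorphisms. *Proc. Amer. Math. Soc.* 11, 1960.
- M. Puthawala, M. Lassas, I. Dokmanić and M. de Hoop. Universal joint approximation of manifolds and densities by simple injective flows. *ICML*, 2022a. arXiv:2110.04227.
- M. Puthawala, M. Lassas, I. Dokmanić, P. Pankka and M. de Hoop. Deep invertible approximation of topologically rich maps between manifolds. arXiv:2210.00577, 2022b.
- V. Srinivas. On the embedding dimension of an affine variety. *Math. Ann.* 289, 1991.
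- T. Teshima, I. Ishikawa, K. Tojo, K. Oono, M. Ikeda and M. Sugiyama. Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS*, 2020.

## Appendix A. Summary of Notation

1. Smooth means $C^\infty$, and null means of Lebesgue measure zero.
2. An *additive flow* has additive layers with smooth conditioners.
3. For a set $J$ of indices, $z_J$ denotes the corresponding coordinates of $z$.
4. $\Lambda$ is the compact space of triples $(P,\lambda,\omega)$, where $P$ is a $c\times m$ matrix with orthonormal rows, $\lambda\in\ker P$ is a unit vector, and $\omega\in\mathbb R^n$ is a unit vector.

## Appendix B. Detailed Comparison to Prior Work

### B.1 Connection to Puthawala et al. (2022a)

Their Theorem 1 writes an embedding of $\mathbb R^n$, on a compact set, as a linear map followed by a diffeomorphism. If arbitrary diffeomorphisms are allowed, the classical disk theorem recalled below gives this for smooth embeddings whenever $m>n$. What $m\ge3n+1$ provides is a projection to $\mathbb R^{m-n}$ that still embeds the target, and hence a very short factorization. Our Theorem 1 shows that the hypothesis is necessary for that stronger conclusion.

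Their knotted ribbon is an embedded annulus that does not extend to a smooth embedding of the plane. It lies outside our class of targets. All our counterexamples are extendable embeddings in their sense.

### B.2 Sources of the Methods

Stable self-intersections were used for lower bounds on network width by Hwang (2023). Counting Taylor coefficients is the method behind Hilbert's (1902) remark on superpositions in his thirteenth problem. Lemma 3 is the shearing step of Klee, Kaliman and Srinivas, and Lemma 4 is the dimension count of Whitney's projection argument. Fragmenting an isotopy and controlling supports by commutators are standard in the study of diffeomorphism groups; see Burago et al. (2008).

## Appendix C. Proofs

### C.1 Assembling Embeddings

We use the following form of the disk theorem (Palais, 1960; Hirsch, 1976, Ch. 8, Theorem 3.1).

> Let $M\subset\mathbb R^m$ be open and connected, and let $g,g'$ be smooth embeddings of a closed $n$-ball in $M$, with $n<m$. Then $g'=\Psi\circ g$ for a compactly supported diffeomorphism $\Psi$ of $M$.

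A *piece* is a smooth embedding into $\mathbb R^m$ of a finite union of disjoint closed balls in $\mathbb R^n$. A *copy* of a piece is obtained by translating and positively rescaling its source and its target.

**Lemma 1.** *Given finitely many pieces, some $f\in\operatorname{emb}^\infty(\mathbb R^n,\mathbb R^m)$ restricts to a copy of each, with domains in the interior of $K$.*

*Proof.* Choose copies with disjoint domains in the interior of $K$ and with disjoint images. Starting from $R$, put the balls in position one at a time. At each step apply the disk theorem in the complement of the disks already placed. This complement is connected by Alexander duality. ∎

### C.2 Two Layers

#### C.2.1 A Sign Rule

Write $E\in\mathcal E_2$ as $E=A_2\circ C_2\circ g$, where $g=A_1\circ C_1\circ A_0\circ R$. Let $u_1(x)$ be the coordinates of $A_0R(x)$ that $C_1$ leaves unchanged.

There is a homeomorphism $G$ of $\mathbb R^n$ that is an affine function of $g$. To see this, choose $n$ coordinates of $A_0R$ that form an affine isomorphism, taking as many as possible from $u_1$. Those taken from $u_1$ determine all of $u_1$. Hence the same $n$ coordinates of $C_1A_0R$ form a homeomorphism. If $u_1$ is injective, we can and do take $G$ to be the identity.

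**Lemma 2.** *At least one of the following holds.*

*(a) There are a unit vector $\ell\in\mathbb R^m$ and $\omega\ne0$ such that $\ell\cdot E-\omega\cdot G$ is constant.*

*(b) There is $(P,\lambda,\omega)\in\Lambda$ such that*
$$PE(x)=PE(y)\ \Longrightarrow\ \operatorname{sign}\lambda\cdot\big(E(x)-E(y)\big)=\operatorname{sign}\omega\cdot\big(G(x)-G(y)\big).$$

*Proof.* Split $g=(u,v)$ according to the partition of $C_2$. Then
$$A_2^{-1}E=(u,\tilde v),\qquad \tilde v=\sigma(u)\odot v+\tau(u),\qquad G=M'u+Mv+\text{const}$$
for some matrices $M',M$.

Suppose that $\operatorname{rank}M<n$, and take $\omega\neq0$ orthogonal to its range. Then $\omega\cdot G$ is a nonconstant affine function of $u$, and hence of $E$. After normalization this is (a).

Otherwise choose a set $J$ of $n$ columns that form an invertible matrix $M_J$. The $c$ coordinates $(u,\tilde v_{J^c})$ are an affine function of $E$, whose linear part has an $n$-dimensional kernel $V$. Choose $P$ with orthonormal rows and kernel $V$.

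If $PE(x)=PE(y)$, then $u(x)=u(y)$. Since the scaling is diagonal, also $v_{J^c}(x)=v_{J^c}(y)$. Therefore
$$G(x)-G(y)=M_J\big(v_J(x)-v_J(y)\big).$$
Fix $j\in J$, and let $\omega$ be the corresponding row of $M_J^{-1}$. Then
$$\omega\cdot\big(G(x)-G(y)\big)=\frac{\tilde v_j(x)-\tilde v_j(y)}{\sigma_j(u(x))}.$$
The numerator is a fixed nonzero linear functional on $V$, evaluated at $E(x)-E(y)$. Represent it by $\lambda\in V$, and normalize $\lambda$ and $\omega$. ∎

To exclude (a) we use *caps*. For a unit vector $\ell$, choose a linear isometry $L:\mathbb R^n\to\ell^\perp$ and define $p(x)=Lx-|x|^2\ell$ on the unit ball. Then
$$\ell\cdot p(0)>\max_{|x|=1}\ell\cdot p(x).\tag{1}$$
This inequality holds for copies, and it persists under small changes of $\ell$ and small uniform changes of $p$. By compactness, finitely many caps serve all unit vectors $\ell$. We fix such a family.

#### C.2.2 The Proof of Theorem 1

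That 1 implies 2 is a case of Theorem 4(1), proved in C.4, and 2 clearly implies 3. Assume $m\le3n$. We construct a target for which 3 fails.

**A piece for each triple.** Fix $\theta=(P,\lambda,\omega)\in\Lambda$. Since $c\le2n$, there are injective linear maps $L_\pm:\mathbb R^n\to\mathbb R^m$ whose ranges together contain all rows of $P$. On small closed balls $B_\pm$ centered at $\mp\omega$, define
$$p(x)=\pm\lambda+L_\pm(x\pm\omega).$$
For small enough radii, the following hold.

- On $B_+\times B_-$ we have $\lambda\cdot(p(x)-p(y))>0$ and $\omega\cdot(x-y)<0$.
- The affine map $(x,y)\mapsto P(p(x)-p(y))$ has rank $c$ and vanishes at an interior point of $B_+\times B_-$.

The first property makes the balls disjoint and their images disjoint, so $p$ is a piece. Both properties hold for copies of $p$, and both are open conditions on $\theta$. Finitely many pieces therefore serve all of $\Lambda$. By Lemma 1, choose $f$ containing copies of these pieces and of the caps.

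Suppose that $E_i\in\mathcal E_2$ converge to $f$ uniformly on $K$. We pass to subsequences freely.

**Degenerate networks.** If $u_1$ is constant in some direction, then $g$ is affine on every line in that direction. The layer $C_2$ leaves at least one coordinate unchanged, so $\ell\cdot E$ is affine on those lines for some unit $\ell$. The same conclusion holds if $u_1$ is injective and Lemma 2(a) applies, since then $G$ is the identity.

Suppose that one of these cases occurs for infinitely many $E_i$, with $\ell_i\to\ell$. By (1), for large $i$ the function $\ell_i\cdot E_i$ is larger at the center of some cap than anywhere on its boundary. It cannot then be affine on a diameter, which is a contradiction.

This also proves the last assertion of the theorem. Indeed, every $E\in\mathcal E_1$ has an affine component $\ell\cdot E$, and the caps exist for all $n<m$.

**The remaining networks.** We may now assume that every $E_i$ satisfies Lemma 2(b), with $G$ the identity and with triples $(P_i,\lambda_i,\omega_i)\to\theta$. Take the piece of $f$ that serves $\theta$.

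The map $P(f(x)-f(y))$ sends some small $c$-dimensional disk in $B_+\times B_-$ affinely and bijectively onto a ball about $0$. The maps $P_i(E_i(x)-E_i(y))$ converge to it uniformly. By Brouwer's theorem, they have zeros $(x_i,y_i)$ in that disk for large $i$. The strict inequalities also persist, so
$$\lambda_i\cdot\big(E_i(x_i)-E_i(y_i)\big)>0>\omega_i\cdot(x_i-y_i).$$
This contradicts Lemma 2(b). ∎

#### C.2.3 The Proof of Theorem 2

**A piece for each triple.** Fix $(P,\lambda,\omega)\in\Lambda$, and let $P_1,\dots,P_c$ be the rows of $P$. Since $c-1\le n\le m-1$, there is a linear isometry $L:\mathbb R^n\to P_c^\perp$ with $Le_j=P_j$ for $j<c$. Let $\Sigma=\{y\in\mathbb R^n:2\le|y|\le3\}$, and put
$$p(x)=\lambda+\tfrac12Lx\quad(|x|\le1),\qquad p(y)=\delta\big(Ly+(|y|^2-5)P_c\big)\quad(y\in\Sigma).$$

For small $\delta>0$ this extends to an embedding of the ball of radius $3$. Indeed, the second formula embeds that whole ball. The complement of $p(\Sigma)$ is connected by Alexander duality, and the disk theorem applied there moves the unit ball into position.

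Let $X$ be the cube on which $|x_j|\le1/n$ for $j<c$ and all other coordinates vanish. For $x\in X$ we have $Pp(x)=\frac12(x_1,\dots,x_{c-1},0)$. Hence, for small $\delta$ and all $x\in X$ and $y\in\Sigma$,
$$
\begin{aligned}
\lambda\cdot(p(x)-p(y))&>0,\\
\pm P_j\cdot(p(x)-p(y))&>0&&\text{if } j<c\text{ and }x_j=\pm1/n,\\
P_c\cdot(p(x)-p(y))&>0&&\text{if }|y|=2,\\
P_c\cdot(p(x)-p(y))&<0&&\text{if }|y|=3.
\end{aligned}\tag{2}
$$
These inequalities hold for copies and persist under small changes of $(P,\lambda)$ and small uniform changes of $p$. Choose $f$ containing copies of the caps and of finitely many such pieces that serve all of $\Lambda$.

**A maximum principle.** Suppose that $B_{K,W_i}(f,E_i)\to0$. Taking $h_i=E_i^{-1}\circ r_i\circ f$ for nearly optimal $r_i$, we obtain continuous injections $h_i:K\to\mathbb R^n$ with
$$F_i:=E_i\circ h_i\to f\quad\text{uniformly}.$$
Let $G_i$ be the homeomorphism associated with $E_i$. By invariance of domain, $G_i\circ h_i$ is open on the interior of $K$. Thus for $\omega\neq0$ the function $\xi=\omega\cdot(G_i\circ h_i)$ has no local maximum there.

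By (1) and compactness of the unit sphere, this excludes Lemma 2(a) for large $i$. So (b) holds, and along a subsequence the triples converge. Fix a large $i$ in this subsequence, with triple $(P,\lambda,\omega)$. In the coordinates of one of the pieces, (2) holds for this triple with $F_i$ in place of $p$.

**The contradiction.** Consider the compact set
$$Y=\{y\in\Sigma:\ PF_i(y)=PF_i(x)\text{ for some }x\in X\}.$$
Let $y(s)$, $0\le s\le1$, be a path in $\Sigma$ from $|y|=2$ to $|y|=3$. By (2), each component of $P(F_i(x)-F_i(y(s)))$ has opposite signs on the corresponding pair of faces of the $c$-cube $X\times[0,1]$. The Poincaré–Miranda theorem gives a zero. So every such path meets $Y$.

It follows that the component $\Omega$ of $\mathbb R^n\setminus Y$ containing $X$ lies in the ball of radius $3$. The maximum of $\xi$ on $\overline\Omega$ is attained at some $y\in\partial\Omega\subset Y$. Choose $x\in X$ with $PF_i(x)=PF_i(y)$. The first inequality of (2) and Lemma 2(b), applied at $h_i(x)$ and $h_i(y)$, give $\xi(x)>\xi(y)$. This is a contradiction. ∎

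### C.3 The Proof of Theorem 3

Translations of the source can be absorbed into $A_0$, so it suffices to consider jets at $0$. Fix the partition sizes $k_1,\dots,k_d$, and put $\nu=\binom{n+N}{n}$. We follow the jet through the network.

- Each affine map has $m^2+m$ parameters.
- A layer with $k_j\ge n$ changes at most $c$ components. Treat their new jets as free, which gives at most $c\nu$ parameters.
- A layer with $k_j<n$ acts through the $N$-jets of $\sigma$ and $\tau$ at one point. These have at most $2m\binom{n-1+N}{n-1}=2m\nu\,n/(n+N)$ parameters.

By the chain rule, $j^NE(0)$ is a polynomial function of these parameters. Their number is at most
$$(d+1)(m^2+m)+dc\,\nu+\frac{2dmn}{n+N}\,\nu .$$
Since $dc\le m-1$, this is less than $m\nu$ for large $N$. The $m\nu$ entries of the jet are then algebraically dependent. Let $Q$ be the product of one nonzero relation for each of the finitely many choices of partition sizes.

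Choose an arbitrarily small polynomial map $\pi$ with $Q(j^N(R+\pi)(0))\ne0$. Let $\chi$ be a fixed compactly supported smooth function equal to $1$ near $K$. Then $f=R+\chi\pi$ is an embedding when $\pi$ is small.

On $K$, the function $Q(j^Nf(x))$ is a nonzero polynomial in $x$, so it is nonzero almost everywhere. Two smooth maps have equal jets at almost every point of the set where they agree. Hence $E=f$ only on a null subset of $K$.

The first inequality holds because $j^Nf(0)$ has positive distance from the closed set $\{Q=0\}$. After decreasing $\kappa$, the second follows from the Landau–Kolmogorov inequality on the cube,
$$\|h\|_{C^N}\le C\,\|h\|_{C^0}^{1/(N+1)}\,\|h\|_{C^{N+1}}^{N/(N+1)}.\qquad∎$$

### C.4 Replacing Coordinates

#### C.4.1 Two Lemmas

Let $X\subset\mathbb R^k$ be compact and let $H$ be a smooth map on $\mathbb R^k$. Call $p\in X$ *regular for $H$ on $X$* if $dH_p$ is injective and $H(p')\ne H(p)$ for all $p'\in X\setminus\{p\}$. An irregular point has a *witness*: either a point $p'\ne p$ with the same image, or a unit vector in $\ker dH_p$.

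The irregular points form a closed set. Indeed, along a convergent sequence of them, a subsequence of witnesses of one type converges. The limit is a witness unless the two points merge, and in that case the differential at the limit cannot be injective.

Partition $\{1,\dots,m\}$ into nonempty blocks $J_1,\dots,J_b$, with $b\ge2$. For smooth $g,h:\mathbb R^k\to\mathbb R^m$, define the *hybrids*
$$H_i=(h_{J_1},\dots,h_{J_{i-1}},\ g_{J_{i+1}},\dots,g_{J_b}).$$

**Lemma 3.** *If every point of $X$ is regular on $X$ for every hybrid, there is an additive flow $S$ of depth $b$ with $S\circ g=h$ on $X$.*

*Proof.* Each $H_i$ embeds a neighborhood of $X$. A smooth function on a submanifold agrees, on any compact subset, with a smooth function on the ambient space. So there is a smooth $\tau_i$ with $\tau_i\circ H_i=h_{J_i}-g_{J_i}$ on $X$. Let layer $i$ add $\tau_i$, evaluated on the other blocks, to block $J_i$. By induction, it replaces $g_{J_i}$ by $h_{J_i}$. ∎

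**Lemma 4.** *Let $\Gamma_w:V\to\mathbb R^s$ be surjective linear maps on a finite-dimensional space $V$. Suppose they depend smoothly on a point $w$ of a manifold of dimension less than $s$. Then $\bigcup_w\ker\Gamma_w$ is null in $V$.*

*Proof.* The kernels form a vector bundle whose total space has dimension less than $\dim V$. Their union is a smooth image of this space. ∎

We apply Lemma 4 as follows. Each component of a hybrid will have the form $a\cdot\phi$, where $\phi$ is a fixed smooth embedding and $a$ is a row of a variable matrix. Different components use different rows. A witness at $p$ imposes
$$a\cdot(\phi(p)-\phi(p'))=0\qquad\text{or}\qquad a\cdot d\phi_p(v)=0$$
on each of these rows. The vectors multiplying $a$ are nonzero, so there is one independent linear equation for each component. Singular matrices form a null set and are discarded.

#### C.4.2 The Proof of Theorem 4(1)

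Take $g(x)=(Bx,0)$ and $h=Af$, with $B\in GL_n$ and $A\in GL_m$. Let $J_1$ be the last $c$ indices. Split the first $n$ indices into $\lceil n/(m-2n-1)\rceil$ blocks of size at most $m-2n-1$.

Then $H_1(x)=Bx$, and every other hybrid has at least $2n+1$ components of the form just described. A point together with a witness ranges over a manifold of dimension at most $2n$. By Lemma 4, for almost every $(A,B)$ all points of $K$ are regular for all hybrids. Lemma 3 gives $f=A^{-1}\circ S\circ g$ on $K$. ∎

#### C.4.3 The Proof of Proposition 1

For part 1, choose $A\in GL_m$ such that any $n$ rows of the matrix $AR$ are independent. Take $g=AR$ and $h=Af$, with $\lceil\rho\rceil$ blocks of size at most $c$. Each hybrid has at least $n$ components and is $C^1$-close to an injective linear map. Since $K$ is convex, it is an injective immersion on $K$, and Lemma 3 applies.

For part 2, take $g=BR$ and $h=Af$, with $A,B\in GL_m$ and $\lceil m/(c-1)\rceil$ blocks of size at most $c-1$. Each hybrid has at least $n+1$ components. For fixed $x$, the witnesses range over manifolds of dimension at most $n$. By Lemma 4, $x$ is regular on $K$ for all hybrids, for almost every $(A,B)$.

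The set of irregular triples $(x,A,B)$ is $\sigma$-compact, so Fubini's theorem applies. It gives a pair $(A,B)$ for which the closed set $Z$ of irregular points is null. Apply Lemma 3 on compact subsets of $K\setminus Z$. ∎

### C.5 Universality

#### C.5.1 Sliding Inside a Thin Tube

Write points of $\mathbb R^m$ as $(y,w,t)\in\mathbb R^{m-2}\times\mathbb R\times\mathbb R$, and let $I=[-3,1]$.

**Lemma 5.** *Let $\eta:\mathbb R^{m-2}\to[0,1]$ be smooth and let $\delta>0$. There is an additive flow $\gamma$ of depth four such that*

1. *$\gamma(y,0,t)=(y,0,t+\eta(y))$ whenever $t$ and $t+\eta(y)$ lie in $[-1,0]$;*
2. *$\gamma$ is the identity outside $\operatorname{supp}\eta\times[-2\delta,2\delta]\times I$.*

*Proof.* Choose smooth $\varphi,\psi:\mathbb R\to[0,1]$. Let $\varphi$ equal $1$ on $[-1,0]$ and have support in $(-2,1)$. Let $\psi$ have support in $(0,2\delta)$, with $\psi(\delta)=1$. Put
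$$\alpha(y,w,t)=(y,\,w+\delta\varphi(t),\,t),\qquad \beta(y,w,t)=(y,\,w,\,t+\eta(y)\psi(w)),$$
and $\gamma=\beta^{-1}\alpha^{-1}\beta\alpha$.

In the situation of part 1, the pair $(w,t)$ moves as
$$(0,t)\mapsto(\delta,t)\mapsto(\delta,t+\eta)\mapsto(0,t+\eta)\mapsto(0,t+\eta).$$
If $\eta(y)=0$ or $|w|>2\delta$, both $\beta$ steps act trivially and the $\alpha$ steps cancel. If $t\notin I$, then $\varphi$ vanishes on $[t,t+1]$, so both $\alpha$ steps act trivially and the $\beta$ steps cancel. ∎

#### C.5.2 The Proof of Theorem 4(2)

Set
$$q=\lfloor c/2\rfloor-1,\qquad e=c-q-2,\qquad b=\lceil m/q\rceil,\qquad r=\lfloor n/e\rfloor+1 .$$
Since $c\ge4$, we have $q\ge c/5$ and $e\ge c/4$. Fix $b$ blocks of size at most $q$.

**Step 1: a cylinder.** By the disk theorem, $f=\Psi\circ R$ on $K$ for a compactly supported diffeomorphism $\Psi$ of $\mathbb R^m$. Define two embeddings $\mathbb R^{n+1}\to\mathbb R^m$ by
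$$\iota(x,t)=(x,0,t),\qquad \Phi(x,t)=\Psi(x,0,at).$$
For a large constant $a$ and all $x\in K$,
$$\Phi(x,-1)=(x,0,-a),\qquad \Phi(x,0)=f(x).$$

**Step 2: covering the cylinder by parts that can be straightened.** For $A,B\in GL_m$, consider the hybrids of $g=A\Phi$ and $h=B\iota$. Call $x\in K$ *good* for $(A,B)$ if every point of $\{x\}\times I$ is regular on $K\times I$ for every hybrid. The good points form a relatively open subset of $K$, because the irregular points form a compact set.

We claim that there are $r$ pairs $(A_j,B_j)$ whose good sets $U_j$ cover $K$. Suppose that $x$ is good for none of them. For each $j$ there are then a hybrid, a time and a witness, the last lying in $\mathbb R^{n+1}$ or in $S^n$.

Fix the indices of the hybrids and the types of the witnesses, for which there are finitely many choices. The point $x$, the $r$ times and the $r$ witnesses range over a manifold of dimension at most $n+r(n+2)$. The number of independent linear equations they impose on the $r$ pairs of matrices is at least
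$$r(m-q)=r(n+2)+re>n+r(n+2).$$
Lemma 4 proves the claim.

**Step 3: intermediate embeddings.** Choose smooth $\chi_j:\mathbb R^n\to[0,1]$ with $\sum_j\chi_j=1$ on $K$ and
$$X_j:=K\cap\operatorname{supp}\chi_j\subset U_j.$$
On $K$ put
$$t_j=-1+\chi_1+\dots+\chi_j\in[-1,0],\qquad f_j(x)=\Phi(x,t_j(x)).$$
Then $f_0$ is a translate of $R$ and $f_r=f$. It remains to carry $f_{j-1}$ to $f_j$. We may assume that $X_j$ is nonempty.

**Step 4: one round.** Choose $\epsilon>0$ such that
$$X_j'=\{x\in K:\operatorname{dist}(x,X_j)\le\epsilon\}\subset U_j.$$
Apply Lemma 3 on $X_j'\times I$ and absorb $A_j$ and $B_j^{-1}$ into the flow. This gives an additive flow $S$ of depth $b$ with
$$S\circ\Phi=\iota\quad\text{on }X_j'\times I.$$
The map $S\circ\Phi$ is injective everywhere. Therefore the compact set
$$Y=\{S(f_{j-1}(x)):x\in K,\ \operatorname{dist}(x,X_j)\ge\epsilon\}$$
is disjoint from $\iota(X_j\times I)$. Choose $\delta>0$ such that no point of $Y$ is within $3\delta$ of $\iota(X_j\times I)$.

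Write $y=(x,y')\in\mathbb R^n\times\mathbb R^{c-2}$. Let $\zeta:\mathbb R^{m-2}\to[0,1]$ be smooth, equal to $1$ on $X_j\times\{0\}$, and supported within distance $\delta$ of that set. Put $\eta(x,y')=\chi_j(x)\zeta(x,y')$, so that $\eta(x,0)=\chi_j(x)$ on $K$. Let $\gamma$ be given by Lemma 5. By part 2 of that lemma, $\gamma$ fixes $Y$ pointwise.

If $x\in X_j'$, part 1 of the lemma gives
$$\gamma S f_{j-1}(x)=\gamma\,\iota(x,t_{j-1}(x))=\iota(x,t_j(x))=Sf_j(x).$$
If $x\in K\setminus X_j'$, then $Sf_{j-1}(x)\in Y$ is fixed by $\gamma$, and $f_j(x)=f_{j-1}(x)$. Hence
$$f_j=S^{-1}\circ\gamma\circ S\circ f_{j-1}\quad\text{on all of }K.$$

**Step 5: counting layers.** Each round uses $2b+4$ layers. We have $r\le4n/c+1=4\rho-3$ and $b\le5\rho+1$. The total depth is therefore at most
$$(4\rho-3)(10\rho+6)\le40\rho^2.\qquad∎$$

#### C.5.3 The Proof of Corollary 2

Take the exact representation from Theorem 4 and keep its affine maps. Networks with one hidden $\tanh$ layer approximate any smooth function in $C^k$ on compact sets, for every $k$ (Hornik et al., 1990). Replace each conditioner by such an approximation. Continuity of composition and a diagonal argument give $E_i\to f$ in every $C^k(K)$.

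The map $f$ is bi-Lipschitz on $K$, and the Lipschitz constant of $E_i-f$ on $K$ tends to zero. So the $E_i$ are uniformly bi-Lipschitz there. Finally, the embedding $r=E_i\circ f^{-1}$ and the coupling $(f,E_i)_\#\mu$ bound the embedding gap and the Wasserstein distance, respectively, by $\|E_i-f\|_{C^0(K)}$. ∎
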